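# CopyCat: Attention Compression without Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

WildCat compresses a softmax attention context with super-polynomially small error, but its cache carries weights and is read by a modified attention routine. Known guarantees for unweighted caches of size $m$ decay only like $1/m$. We ask how accurate a cache can be if ordinary softmax attention must read it: its keys may be synthetic, but it has no weights and its values stay in their original range. We determine the answer in every fixed dimension, including the leading constant in the exponent.

For a fixed logit bound $R$, the optimal error is $m^{-1+o(1)}$ if the new keys stay in the ball containing the old ones. It is $m^{-(1/\kappa_c+o(1))\log\log m}$, with $\kappa_c=\log\frac{\sqrt c+1}{\sqrt c-1}$, if that ball may be enlarged by a factor $c>1$. It is $m^{-(\pi/(16R)+o(1))\log m}$ if the keys are unrestricted. Super-polynomial accuracy therefore needs no weights, although weights reduce the required size from $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ to $\mathrm{polylog}(1/\varepsilon)$. Our construction, CopyCat, uses the invariance of attention under convolution of the keys with arbitrary noise.

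## 1 Introduction

An attention head answers each query by reading $n$ stored key–value pairs. The least intrusive way to reduce this cost is to give the same head a shorter list of pairs. Thinning and discrepancy methods do this by selecting a subset, with errors of order $1/m$ at best for $m$ retained pairs (Carrell et al., 2025; Han et al., 2025; Liberty et al., 2026).

WildCat (Schröder and Mackey, 2026) obtains super-polynomial error decay by changing the interface. It attaches a Nyström weight to each retained key, uses a weighted normaliser, and clips the result. This leaves open how much of the improvement is due to the weights. Can an unmodified head be equally accurate if we design its keys instead of selecting them?

The obvious approach replaces each weight by repeated copies of its key, and rounding the number of copies costs $1/m$. We show that this rounding error can be cancelled, and we find the asymptotic cost of cancelling it. Our contributions are as follows.

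1. We introduce CopyCat, which builds unweighted caches with super-polynomial error decay. Enlarging the key norms by any fixed factor $c>1$ suffices, and some enlargement is necessary.
2. We prove lower bounds that match CopyCat, including the leading constant in the exponent, for every $1<c\le\infty$. They hold in dimension one, for contexts only twice as long as the cache.
3. We show that an unweighted cache with logit bound $R$ and error $\varepsilon$ needs $\exp(\Theta(R+\sqrt{R\log(1/\varepsilon)}))$ entries in fixed dimension. A weighted cache needs only polynomially many in $R$ and $\log(1/\varepsilon)$.
4. We separate the two regimes in WildCat's refined guarantee (its Cor. 2). The first can be attained in near-linear time without weights. No part of the second can be attained by a near-constant unweighted cache.

**Notation.** We write $[n]=\{1,\dots,n\}$, $T_j$ for the Chebyshev polynomials, $\delta_x$ for a point mass, and $\|\sigma\|$ for the total variation of a signed measure. For a degree $s\ge1$ and dimension $d$, we set $N=\binom{s+d}{d}$ and $\theta_s(x)=\sum_{j>s}x^j/j!$. This Taylor remainder satisfies

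$$\theta_s(x)\le 2\Big(\frac{ex}{s+1}\Big)^{s+1}\qquad\text{for } s+1\ge 2x\ge0. \tag{1}$$

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio is bounded above and below by positive constants.

## 2 Unweighted Cache Attention

A *context* is a finite list of keys and values $(k_l,v_l)_{l\in[n]}$ in $\mathbb R^d\times\mathbb R^d$. Its attention output at a query $q$ is

$$o(q)=\frac{\sum_l e^{\langle q,k_l\rangle}v_l}{\sum_l e^{\langle q,k_l\rangle}}.$$

After shifting and rescaling, we assume $\|k_l\|_2\le1$, $\|q\|_2\le R$ and $v_l\in[0,1]^d$. Thus $R$ plays the role of $\beta R_{\mathbf Q}R_{\mathbf K}$ in WildCat, except that we do not require the keys to have mean zero. We assume $R\ge1$ throughout.

**Definition 1 (Plain cache).** A *plain cache* of size $m$ is a list $(x_j,y_j)_{j\in[m]}$ in $\mathbb R^d\times[0,1]^d$, with repetitions allowed. Its output is

$$\hat o(q)=\frac{\sum_j e^{\langle q,x_j\rangle}y_j}{\sum_j e^{\langle q,x_j\rangle}},$$

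and its *error* is $\sup_{\|q\|_2\le R}\|\hat o(q)-o(q)\|_\infty$. It has *radius* $c\in[1,\infty]$ if $\|x_j\|_2\le c$ for all $j$. We write $m_c(R,\varepsilon)$ for the least $m$ such that every context has a plain cache of radius $c$, size at most $m$ and error at most $\varepsilon$.

### 2.1 Starting from a weighted coreset

Our construction starts from a coreset with positive weights. Carathéodory's theorem supplies one, as in positive kernel quadrature (Hayakawa et al., 2022). App. A gives the standard proof.

**Lemma 1 (Weighted coreset guarantee).** *Let $s+1\ge4R$. In $nN^{O(1)}$ operations one can find $r\le(d+1)N$ input pairs $(k_i,v_i)$ and weights $w_i>0$ summing to one such that*

$$o_w(q)=\frac{\sum_iw_ie^{\langle q,k_i\rangle}v_i}{\sum_iw_ie^{\langle q,k_i\rangle}}$$

*satisfies $\|o_w(q)-o(q)\|_\infty\le2\theta_s(2R)$ for all $\|q\|_2\le R$.*

In fixed dimension, $O((R+\log(1/\varepsilon))^d)$ weighted pairs therefore suffice. The remaining task is to remove the weights.

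### 2.2 Invariance of attention under jitter

WildCat uses the fact that a common shift of the keys leaves attention unchanged. The same is true of any mixture of shifts, which we call a *jitter*.

**Lemma 2 (Jitter invariance).** *Let $G=\sum_gG_g\delta_g$ be a finitely supported probability measure on $\mathbb R^d$. The pairs $(k_i+g,v_i)$ with weights $w_iG_g$ have attention output $o_w$.*

*Proof.* The numerator and denominator are both multiplied by $\sum_gG_ge^{\langle q,g\rangle}$. ∎

Jitter turns the heaviest key into a cloud containing many cache entries. Small displacements of these entries can cancel rounding errors made elsewhere.

### 2.3 Moving rounding errors via extrapolation

A rounding error is a point mass that may lie outside the cloud. We replace it by a signed measure inside the cloud with nearly the same Laplace transform. The next lemma, proved in App. B, makes this a one-dimensional problem.

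**Lemma 3 (Reduction to lines).** *There are $A=8N^2$ unit vectors $u_a\in\mathbb R^d$ with the following property. Every unit vector $u$ has coefficients $\lambda_a(u)$ with $\sum_a|\lambda_a(u)|\le N$ such that $p(u)=\sum_a\lambda_a(u)p(u_a)$ for all polynomials $p$ of degree at most $s$.*

If the jitter has radius $\rho$, every rounding error lies within distance $\rho+2$ of the heaviest key. This motivates the following definition.

**Definition 2 (Extrapolation rule).** Let $\rho>0$ and $\Gamma\ge1$. A *$(\rho,\Gamma,\eta)$-rule* assigns to each $\ell\in[0,\rho+2]$ a signed measure $\sigma_\ell$ on $[-\rho,\rho]$ such that $\|\sigma_\ell\|\le\Gamma$ and

$$\Big|e^{q\ell}-\int e^{qx}\,d\sigma_\ell(x)\Big|\le\eta\,\Gamma e^{\rho|q|}\qquad\text{for all } q\in[-R,R].$$

For $\ell\le\rho$ we take $\sigma_\ell=\delta_\ell$. App. C constructs two rules for the remaining $\ell$. The first is for bounded keys.

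**Lemma 4 (Polynomial extrapolation).** *For $c>1$, define*

$$\kappa_c=\operatorname{arccosh}\frac{c+1}{c-1}=\log\frac{\sqrt c+1}{\sqrt c-1}.$$

*For every $s\ge1$ there is a rule with $\rho=c-1$, $\Gamma=e^{\kappa_cs}$ and $\eta=2\theta_s((c+1)R)$.*

The second lets the cloud grow with the target accuracy.

**Lemma 5 (Analytic extrapolation).** *For all $t\ge1$, $\omega\ge2$ and $\zeta\in(0,\frac14]$, there is a rule with $\rho R\le\pi t/(4\zeta)$, $\eta=e^{-\pi t/2}$ and*

$$\Gamma=\frac{5(\omega+4)^2}{\sqrt\zeta}\exp\Big(\frac{2R(\omega+2)}{1-2\zeta}+t\arcsin\frac1\omega\Big).$$

### 2.4 Absorbing corrections with equal weights

It remains to imitate a small signed measure by moving equally weighted points. We use Chebyshev's device of recovering nodes from their power sums. The proof is in App. D.

**Lemma 6 (Equal-weight perturbation).** *If $|b_j|\le1/(4s)$ for $j\in[s]$, then there are $\xi_0,\dots,\xi_s\in(-1,1)$ with $\sum_hT_j(\xi_h)=b_j$ for all $j\in[s]$. For $b=0$, one may take the zeros $\xi^0_0,\dots,\xi^0_s$ of $T_{s+1}$.*

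### 2.5 Summary of the methodology

CopyCat jitters the weighted coreset and rounds up every multiplicity except those of the heaviest key. It gives the surplus the value of that heaviest key. A single correction to the heavy cloud then repairs both the numerator and the denominator.

**Algorithm 1 (CopyCat).** The inputs are a context, a degree $s$, a size $m$ and a $(\rho,\Gamma,\eta)$-rule.

1. **Compress.** Compute $(k_i,v_i,w_i)_{i=0}^{r-1}$ by Lem. 1, indexed so that $w_0$ is the largest weight. Compute $u_1,\dots,u_A$ by Lem. 3.
2. **Jitter.** Set $B=A(s+1)$ and $J=\lfloor mw_0/(2B)\rfloor$. Let $G$ put mass $J/(mw_0)$ on each of the $B$ points $\rho\xi_h^0u_a$, and its remaining mass on $0$.
3. **Round up.** For each $i\ne0$ and each atom $g$ of $G$, set $p_{ig}=mw_iG_g$ and $\tau_{ig}=\lceil p_{ig}\rceil-p_{ig}$. Output $\lceil p_{ig}\rceil$ copies of
$$\Big(k_i+g,\ \frac{p_{ig}v_i+\tau_{ig}v_0}{\lceil p_{ig}\rceil}\Big).$$
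4. **Extrapolate.** Write $k_i+g-k_0=\ell_{ig}\hat u_{ig}$ with $\ell_{ig}\ge0$ and $\|\hat u_{ig}\|_2=1$. For each $a\in[A]$, form the zero-mass measure
$$\nu_a=\sum_{i\ne0,\,g}\tau_{ig}\lambda_a(\hat u_{ig})\big(\sigma_{\ell_{ig}}-\sigma_{\ell_{ig}}(\mathbb R)\,\delta_0\big).$$
5. **Absorb.** For each $a$, apply Lem. 6 with $b_j=-J^{-1}\int T_j(x/\rho)\,d\nu_a(x)$ to obtain nodes $\xi_{ah}$. Output $J$ copies of each pair $(k_0+\rho\xi_{ah}u_a,\ v_0)$.
6. **Fill.** Output copies of $(k_0,v_0)$ until there are $m$ entries.

With the rule of Lem. 4, the expected cost is $nN^{O(1)}+O(md)$ real operations. Here we count rounding, Gaussian sampling and univariate polynomial root finding as primitives. We use the rule of Lem. 5 only for size bounds.

## 3 Approximation Guarantees

Our first theorem, proved in App. E, converts any extrapolation rule into a plain cache. It holds in every dimension.

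**Theorem 1 (CopyCat guarantee).** *Suppose $s+1\ge2(\rho+2)R$ and $m\ge(2N)^{12}\Gamma$. Then Alg. 1 returns a plain cache of size $m$, radius $1+\rho$ and error at most*

$$6\theta_s((\rho+2)R)+2\eta .$$

*Each cached value is a convex combination of two input values. In particular, if $c>1$, $s+1\ge2(c+1)R$ and $m\ge(2N)^{12}e^{\kappa_cs}$, it achieves radius $c$ and error at most*

$$20\Big(\frac{e(c+1)R}{s+1}\Big)^{s+1}. \tag{2}$$

The cost of extrapolation cannot be avoided. Let $e_1$ be the first basis vector. The *needle context* of length $n$ consists of $n-1$ copies of $(-e_1,0)$ and one copy of $(e_1,e_1)$. To imitate it, the part of a cache carrying value one must resemble the part carrying value zero, shifted by $2e_1$. The outermost cached key has mass at least $1/m$, so this shifted copy protrudes beyond the cache. App. F turns this observation into the following bounds, where

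$$\Phi(u)=\sum_{j\ge0}\frac{u^j}{j!\,(j+1)!},\qquad \log\Phi(u)\sim2\sqrt u\quad\text{as } u\to\infty .$$

**Theorem 2 (Lower bounds).** *In every dimension, a plain cache of size at most $m$ and error at most $\varepsilon\in(0,1/400]$ obeys the following.*

*(i) On the needle context of length $1+\lceil e^{2R}/\sqrt\varepsilon\rceil$, we have $\log m\ge(2-20\sqrt\varepsilon)R\ge R$.*

*(ii) On the needle context of length $2m$, we have $\varepsilon\ge e^{-2R-\pi t/2}/(4m)$ for every $t\ge2$ with $\Phi(2Rt)\ge41m$.*

*(iii) If the cache in (ii) has radius $c\in(1,\infty)$, then*

$$\varepsilon\ge\frac{e^{-2R}}{4m}\Big(\frac{R}{C_cs}\Big)^s,\qquad C_c=3+\frac4{c-1},$$

*for every odd $s\ge R$ with $e^{\kappa_c(s-1)}\ge16cm$.*

*(iv) There is a context of length $4m$ on which radius $1$ forces $\varepsilon\ge1/(400m)$.*

Combining the two theorems gives our main result, proved in App. G.

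**Theorem 3 (Optimal size of a plain cache).** *Fix $d$. Let $R\ge1$, $\varepsilon\le1/400$ and $L=\log(1/\varepsilon)$.*

*(a) Uniformly in $R$ and $\varepsilon$, we have $\log m_\infty\asymp R+\sqrt{RL}$.*

*(b) If $L/R\to\infty$, then for each fixed $c\in(1,\infty)$,*

$$\log m_1\sim L,\qquad \log m_c\sim\frac{\kappa_cL}{\log(L/R)},\qquad \log m_\infty\sim4\sqrt{\frac{RL}{\pi}}.$$

*(c) If $L\to\infty$ and $L/R\to0$, then $\log m_c\sim2R$ for every $c\in[1,\infty]$.*

Tab. 1 restates part (b) as error rates.

**Table 1: Worst-case error with $m$ entries, for fixed $d$ and $R$.** The first three rows are optimal. The last row is the upper bound from Lem. 1.

| Cache | Error |
|---|---|
| Plain, radius $1$ | $m^{-1+o(1)}$ |
| Plain, radius $c\in(1,\infty)$ | $m^{-(1/\kappa_c+o(1))\log\log m}$ |
| Plain, unrestricted keys | $m^{-(\pi/(16R)+o(1))\log m}$ |
| Weighted | $m^{-\Omega(m^{1/d})}$ |

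To compare with WildCat, we adopt its parameters $\gamma=R/\log n$, $\delta=d/\log n$ and $\varepsilon=n^{-a}$ with $a\ge\frac12$. Its Cor. 2 gives near-constant weighted coresets in two regimes. The first has $\gamma\to0$, and the next corollary covers it without weights.

**Corollary 1 (Super-polynomial decay in near-linear time without weights).** *Fix $c\in(1,\infty)$. Suppose $\gamma\to0$ and*

$$a\in o\Big(\frac{\log(1/\gamma)}{\max\{\log\delta,1\}}\Big).$$

*Then CopyCat computes a plain cache of radius $c$, size $n^{o(1)}$ and error at most $n^{-a}$ in expected time $n^{1+o(1)}$.*

*Proof.* Take $s+1=\lceil2a\log n/\log(1/\gamma)\rceil$. Then $(s+1)/R\ge1/(\gamma\log(1/\gamma))$, so (2) is at most $20n^{-(2-o(1))a}$. The ratio $\bar s=s/\log n$ satisfies $\bar s\max\{\log\delta,1\}\to0$. Hence

$$\frac{\log N}{\log n}\le\bar s\log\big(e(1+\delta/\bar s)\big)\to0,$$

and also $e^{\kappa_cs}=n^{o(1)}$. ∎

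WildCat's second regime has $\gamma\in\Omega(1)$. There, Thm. 2(i) rules out near-constant plain caches in every dimension. In fixed dimension we obtain the exact boundary.

**Corollary 2 (When weights are necessary).** *Fix $d$ and $c$. All contexts of length at most $n$ have plain caches of radius $c$, size $n^{o(1)}$ and error at most $n^{-a}$ if and only if either*

- *$1<c<\infty$, $\gamma\to0$ and $a\in o(\log(1/\gamma))$, or*
- *$c=\infty$ and $a\gamma\to0$.*

*Proof.* Sufficiency follows from Thm. 3(b), since $L/R=a/\gamma\to\infty$.

For necessity, suppose size $m=n^{o(1)}$ suffices. Apply Thm. 2(i) with error $1/400$ and query radius $\min\{R,\frac14\log n\}$. Its context has length $O(\sqrt n)$, so $R\le\log m$ eventually, and $\gamma\to0$. The remaining lower bounds in App. G use contexts of length at most $4m\le n$. They show that $\log m/\log n$ is $\Omega(a)$ for $c=1$, $\Omega(a/\log(a/\gamma))$ for $1<c<\infty$, and $\Omega(\sqrt{a\gamma})$ for $c=\infty$. The first bound cannot tend to zero, and the other two do so only under the stated conditions. ∎

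The separation from weighted caches persists if the cached values may leave their range. App. H proves the following.

**Proposition 1 (Large values).** *Let $L/R\to\infty$. Suppose every context has an unweighted cache of size at most $m$ and error at most $e^{-L}$, with arbitrary keys and with values in $[-M,M]^d$, where $M\ge1$. Then*

$$\log(mM)\ge(1-o(1))\sqrt{RL/\pi}.$$

**Guarantees for appended tokens.** Jitter changes the softmax normaliser, so a CopyCat cache cannot simply be concatenated with new tokens. It can instead report the original normaliser $Z=\sum_le^{\langle q,k_l\rangle}$ through one spare value coordinate. Pad the context with zeros to dimension $d+1$ and add $n$ copies of $(0,e_{d+1})$. The output becomes $(Zo(q),n)/(Z+n)$. Since $Z/n\in[e^{-R},e^R]$, an error $\varepsilon\le e^{-R}/4$ determines $o(q)$ and $\log Z$ to within $O(e^R\varepsilon)$. These are the two quantities needed to merge attention blocks. The factor $e^R$ does not affect the upper bounds in Thm. 3(b).

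### 3.1 Additional related work

For unweighted subsets of centred keys, Liberty et al. (2026) obtain size $O(\sqrt d\,e^{R+o(R)}/\varepsilon)$, and Cohen (2026) refines this bound. Chen et al. (2026) study the space required by arbitrary streaming data structures, and Haverbeck et al. (2026) study the minimax risk of sparse reweightings. Our lower bounds have a different source from bounds on stored information: the needle context is represented exactly by two weighted pairs.

Cartridges (Eyuboglu et al., 2025) trains synthetic caches. Zweiger et al. (2026) add per-token biases, observing that a shorter unweighted cache cannot match the normaliser at $q=0$. That observation gives no bound on the normalised output studied here. Kanwat (2026) folds such biases into the keys, with an error governed by how far the queries are from being constant in one direction. Our queries fill a ball, so no such direction is available. Shift invariance is used by Schröder and Mackey (2026) and by Serret and Grigori (2026). Spreading sources by convolution is familiar from the nonuniform FFT (Dutt and Rokhlin, 1993), where the extra factor must later be divided out.

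Several of our tools come from equal-weight, or Chebyshev-type, quadrature. Correcting a rule by moving its nodes appears in Seymour and Zaslavsky (1984). Testing the weight of the outermost node goes back to Bernstein (1937), and Peled (2010) gives measures that need exponentially many nodes. Chunaev (2019) uses power sums to construct equal-weight exponential sums with complex frequencies. The auxiliary function in Lem. 5 follows Carleman's (1926) method of analytic continuation. In these quadrature problems the target measure is prescribed, whereas attention lets us first convolve it with a measure of our choice.

## 4 Conclusions

We determined how accurately ordinary softmax attention can reproduce a context from a short cache. Slightly longer keys give super-polynomial accuracy without weights, and unrestricted keys give error $\exp(-(\pi/16+o(1))\log^2m/R)$. Faster decay, or near-constant caches with logits of order $\log n$, cannot be had from plain caches.

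These results are worst-case and theoretical. We report no experiments, and the factor $(2N)^{12}$ is far too large for practical use. We have not found the leading constant when $R\asymp\log(1/\varepsilon)$, or when cached values may leave their range. We also treat keys and values as freely chosen vectors. A compressed prompt must generate both from the same token embedding, and its optimal length remains open.

## A Proof of Lem. 1: Weighted coreset guarantee

Associate with each pair the vector $(k^\alpha(1,v))_{|\alpha|\le s}\in\mathbb R^{(d+1)N}$, where $k^\alpha$ ranges over the monomials of degree at most $s$. Insert the pairs one at a time with weight $1/n$. Whenever more than $(d+1)N$ are present, move the weights along a linear dependency until one weight vanishes. This preserves the weighted sum of the vectors, and in particular the total weight.

For fixed $q$, we have $\frac1n\sum_le^{\langle q,k_l\rangle}(v_l-o(q))=0$. The degree-$s$ Taylor part of this sum is preserved, so

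$$\Big\|\sum_iw_ie^{\langle q,k_i\rangle}(v_i-o(q))\Big\|_\infty\le2\theta_s(R).$$

The weighted denominator is at least $e^{-R}$. Finally, $e^R\theta_s(R)\le e^R2^{-(s+1)}\theta_s(2R)\le\theta_s(2R)$. ∎

## B Proof of Lem. 3: Reduction to lines

Let $\phi(u)\in\mathbb R^{N'}$, with $N'\le N$, list an orthonormal basis of the polynomials of degree at most $s$ on the unit sphere, under the uniform probability measure. Orthogonal invariance gives $\|\phi(u)\|_2^2=N'$ for every unit $u$.

Draw the $u_a$ independently and uniformly, and set $\Sigma=A^{-1}\sum_a\phi(u_a)\phi(u_a)^\top$. Then $\mathbb E\|\Sigma-I\|_F^2\le N^2/A=1/8$. By Markov's inequality, $\Sigma\succeq I/2$ with probability at least $1/2$. Resample until this holds.

Define $\lambda_a(u)=A^{-1}\phi(u)^\top\Sigma^{-1}\phi(u_a)$. Then $\sum_a\lambda_a(u)\phi(u_a)=\phi(u)$, and

$$\Big(\sum_a|\lambda_a(u)|\Big)^2\le A\sum_a\lambda_a(u)^2=\phi(u)^\top\Sigma^{-1}\phi(u)\le2N\le N^2.\qquad∎$$

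## C Proofs of Lems. 4 and 5: Extrapolation rules

Throughout this appendix, $\rho<\ell\le\rho+2$.

### C.1 Polynomial extrapolation

Let $\sigma_\ell$ consist of the Lagrange weights for evaluation at $\ell$ from the nodes $\rho\cos(j\pi/s)$, $0\le j\le s$. The $j$th weight has sign $(-1)^j$, which is also the value of $T_s(x/\rho)$ at the $j$th node. Therefore

$$\|\sigma_\ell\|=T_s(\ell/\rho)\le\cosh(\kappa_cs)\le\Gamma .$$

The rule is exact through degree $s$. Its error on $e^{qx}$ is thus at most $(1+\Gamma)\theta_s((c+1)R)\le\eta\Gamma$. ∎

### C.2 Analytic extrapolation

Set $R'=R/(1-2\zeta)$, $Y=\pi t/(2\zeta)$ and $\rho=Y/(2R')$. Then $\rho R\le\pi t/(4\zeta)$ and $e^{-\zeta Y}=\eta$. Also set

$$X=R'(\ell-\rho)\in[0,2R'],\qquad\vartheta=\arcsin\frac1\omega,\qquad\Gamma_0=3(\omega+4)^2e^{2R'(\omega+2)+t\vartheta}.$$

**An auxiliary function.** Define

$$D(z)=\frac{\cosh(t\arccos(1/z))}{\cosh(\pi t/2)}.$$

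The principal arccosine changes sign across $[1,\infty)$, so $D$ is analytic on $\mathbb C\setminus[-1,0]$. The inequalities $\sinh|\operatorname{Re}w|\le|\cosh w|\le\cosh(\operatorname{Re}w)$ give three bounds.

- If $\operatorname{Re}z>0$, then $\operatorname{Re}\arccos(1/z)\in[0,\pi/2]$, so $|D(z)|\le1$.
- If $z\in(0,1]$, then $\arccos(1/z)$ is imaginary, so $|D(z)|\le2\eta$.
- If $|z|\ge\omega$, then $|\arccos(1/z)-\pi/2|\le\vartheta\le\pi/6$. Hence $|D(z)|\ge\sinh(t(\pi/2-\vartheta))/\cosh(\pi t/2)\ge\frac12e^{-t\vartheta}$.

**A bounded approximation to $e^{zX}$.** For $\operatorname{Re}z>0$, let

$$f(z)=\frac1{2\pi i}\oint_{|p|=\omega}e^{pX}\,\frac{1-D(z)/D(p)}{p-z}\,dp .$$

The singularity at $p=z$ is removable. Hence $f$ is analytic, and the circle may be replaced by $|p|=\omega+2$. One of these two circles has distance at least $1$ from $z$, and on that circle $1+|z|\le(\omega+4)|p-z|$. This gives the first bound below. Cauchy's formula and $|D(z)|\le2\eta$ give the second:

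$$|f(z)|\le\frac{\Gamma_0}{1+|z|}\quad(\operatorname{Re}z>0),\qquad|f(z)-e^{zX}|\le\eta\Gamma_0\quad(0<z\le1). \tag{3}$$

We use the Paley–Wiener theorem (Rudin, 1987, Thm. 19.2). It states that an analytic function on $\operatorname{Re}z>0$ with $\sup_{x>0}\frac1{2\pi}\int|f(x+iy)|^2dy\le C$ is the Laplace transform of some $\alpha\in L^2(0,\infty)$ with $\|\alpha\|_2^2\le C$. By (3),

$$f(z)=\int_0^\infty\alpha(y)e^{-zy}dy,\qquad\|\alpha\|_2\le\Gamma_0 .$$

The function $\alpha$ is real because $f$ is real on $(0,\infty)$. Put $\Gamma_1=\Gamma_0/\sqrt{2\zeta}$, so that $1\le\Gamma_0\le\Gamma_1\le\Gamma/2$. By Cauchy–Schwarz,

$$\int_0^\infty|\alpha(y)|e^{-\zeta y}dy\le\Gamma_1,\qquad\int_Y^\infty|\alpha(y)|e^{-\zeta y}dy\le\eta\Gamma_1. \tag{4}$$

**The rule.** Let $\sigma_\ell$ be the image of the measure $e^{-2\zeta(X+y)}\alpha(y)\,dy$ on $[0,Y]$ under $y\mapsto\rho-y/R'$. It is supported on $[-\rho,\rho]$, and $\|\sigma_\ell\|\le\Gamma_1$. For $|q|\le R$, put $z=2\zeta+q/R'\le1$. Then

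$$\Big|e^{q\ell}-\int e^{qx}d\sigma_\ell(x)\Big|=e^{q\rho-2\zeta X}\Big|e^{zX}-\int_0^Y\alpha(y)e^{-zy}dy\Big|.$$

If $z\ge\zeta$, this is at most $2\eta\Gamma_1e^{q\rho}$ by (3) and (4).

If $z<\zeta$, then $q<0$ and $e^{(z-2\zeta)X}\le1$. The integral has modulus at most $\Gamma_1e^{(\zeta-z)Y}$. The error is therefore at most

$$2\Gamma_1e^{q\rho+(\zeta-z)Y}=2\eta\Gamma_1e^{\rho|q|}.$$

Both cases satisfy Def. 2. ∎

## D Proof of Lem. 6: Equal-weight perturbation

Write $\exp(-2\sum_{j=1}^sb_jz^j/j)=\sum_{j\ge0}p_jz^j$. Then $p_0=1$ and $\sum_{j\ge1}|p_j|\le e^{1/2}-1<1$. The polynomial $P=\sum_{j=0}^sp_jT_{s+1-j}$ therefore alternates in sign at the $s+2$ extrema of $T_{s+1}$ in $[-1,1]$. It has $s+1$ roots $\xi_h\in(-1,1)$ and leading coefficient $2^s$. Consequently,

$$\prod_h(1-2\xi_hz+z^2)=2z^{s+1}P\Big(\frac{z+z^{-1}}2\Big)=\sum_{j=0}^sp_jz^j+O(z^{s+1}).$$

Take logarithms, use $\log(1-2\xi z+z^2)=-2\sum_{j\ge1}T_j(\xi)z^j/j$, and compare coefficients. When $b=0$, we have $P=T_{s+1}$. ∎

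## E Proof of Thm. 1: CopyCat guarantee

**The algorithm is well defined.** Since $N\ge\max\{d,s\}+1$, we have $r\le N^2$, $w_0\ge N^{-2}$ and $B\le8N^3$. The total surplus $E=\sum\tau_{ig}$ is at most $r(B+1)\le9N^5$. Hence

$$J\ge\lfloor256N^7\Gamma\rfloor\ge8sEN\Gamma,\qquad\|\nu_a\|\le2EN\Gamma\le\frac J{4s}. \tag{5}$$

Thus Lem. 6 applies in step 5. Steps 3 and 5 output $m(1-w_0)+E+JB$ entries. Step 6 therefore outputs $mw_0-JB-E$ entries, and this number is nonnegative because $E\le JB\le mw_0/2$. The claims about the radius and the values follow from the construction.

**Error decomposition.** Translate all keys so that $k_0=0$. Fix $q$, and write $q_a=\langle q,u_a\rangle$ and $\theta=\theta_s((\rho+2)R)$. The exactly jittered coreset has denominator

$$W=m\sum_{i,g}w_iG_ge^{\langle q,k_i+g\rangle}$$

and, by Lem. 2, numerator $Wo_w(q)$. Every change made to it carries the value $v_0$. The cache therefore has denominator $W+\Delta$ and numerator $Wo_w(q)+\Delta v_0$, where

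$$\Delta=\sum_{i\ne0,\,g}\tau_{ig}\big(e^{\ell_{ig}\langle q,\hat u_{ig}\rangle}-1\big)+J\sum_{a,h}\big(e^{\rho\xi_{ah}q_a}-e^{\rho\xi_h^0q_a}\big).$$

Let $\mu_a=\nu_a+J\sum_h(\delta_{\rho\xi_{ah}}-\delta_{\rho\xi^0_h})$. By Lem. 6, this measure annihilates polynomials of degree at most $s$. Also $\|\mu_a\|\le3J(s+1)$. Suppressing the indices $i,g$ and using $\sum_a\lambda_a=1$, we have $\Delta=\Delta_1+\Delta_2+\Delta_3$ with

$$
\begin{aligned}
\Delta_1&=\sum\tau\Big(e^{\ell\langle q,\hat u\rangle}-\sum_a\lambda_a(\hat u)e^{\ell q_a}\Big),\\
\Delta_2&=\sum\tau\sum_a\lambda_a(\hat u)\Big(e^{\ell q_a}-1-\int(e^{xq_a}-1)\,d\sigma_\ell(x)\Big),\\
\Delta_3&=\sum_a\int e^{xq_a}\,d\mu_a(x).
\end{aligned}
$$

The degree-$s$ Taylor parts of $\Delta_1$ and $\Delta_3$ vanish, so

$$|\Delta_1|+|\Delta_3|\le\big(E(1+N)+3JB\big)\theta\le4JB\theta\le2mw_0\theta .$$

Applying Def. 2 at $q_a$ and at $0$, and then (5), gives

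$$|\Delta_2|\le2EN\Gamma\eta\max_ae^{\rho|q_a|}\le\tfrac14J\eta\max_ae^{\rho|q_a|}.$$

**Comparison with the denominator.** The measure $G$ is symmetric, so the terms with $i=0$ give $W\ge mw_0$. The largest zero of $T_{s+1}$ is at least $1-\pi^2/(8(s+1)^2)$, and $\rho R\le(s+1)/2$. The same terms therefore give $W\ge e^{-1}J\max_ae^{\rho|q_a|}$. It follows that $|\Delta|\le(2\theta+\eta)W$. Now

$$\hat o(q)-o_w(q)=\frac{\Delta}{W+\Delta}\,\big(v_0-o_w(q)\big).$$

If $2\theta+\eta\le\frac12$, this has norm at most $4\theta+2\eta$. Otherwise the same bound holds because both outputs lie in $[0,1]^d$. Lem. 1 adds at most $2\theta$. Finally, (2) follows from Lem. 4 and (1). ∎

## F Proof of Thm. 2: Lower bounds

We use only queries $qe_1$ with $0\le q\le R$, and only the first output coordinate. Let $(x,y)$ be the first coordinates of a uniformly random cache entry. Each entry has probability at least $1/m$. Define

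$$Z_+(q)=\mathbb E[ye^{qx}],\qquad Z_-(q)=\mathbb E[(1-y)e^{qx}],\qquad Z=Z_++Z_-,$$

so that $\hat o=Z_+/Z$.

In parts (i)–(iii), translate the cached keys so that $\max x=0$. Then $1/m\le Z(q)\le1$. The needle context of length $n$ has output

$$o(q)=\frac{we^{2q}}{1+we^{2q}},\qquad w=\frac1{n-1}.$$

### F.1 Proof of (i)

The function $Z_+$ is nonincreasing, and $\log Z$ is convex with $\log Z(0)=0$. Hence

$$\log\frac{\hat o(R)}{\hat o(R-1)}\le\log\frac{Z(R-1)}{Z(R)}\le-\frac{\log Z(R)}R\le\frac{\log m}R .$$

The chosen length gives $b=we^{2R}\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. Thus $\hat o(R)\ge b(1-3\sqrt\varepsilon)>0$ and $\hat o(R-1)\le be^{-2}(1+15\sqrt\varepsilon)$. Since $\sqrt\varepsilon\le1/20$, the left side is at least $2-20\sqrt\varepsilon$. ∎

### F.2 Testing the cache

In (ii) and (iii), we have $n=2m$. We may assume $\varepsilon\le1/(4m)$, since otherwise both claims are immediate. The query $q=0$ then gives $\mathbb Ey\le3/(4m)$, so every entry has $y\le3/4$.

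The identity $Z_+-we^{2q}Z_-=Z\,(1+we^{2q})(\hat o-o)$ shows that $|Z_+-we^{2q}Z_-|\le2e^{2R}\varepsilon$ on $[0,R]$. Let $\sigma$ be any signed measure on $[0,R]$, and set $F(x)=\int e^{qx}d\sigma(q)$. Integrating against $\sigma$ gives

$$w\,\mathbb E[(1-y)F(x+2)]\le\mathbb E[yF(x)]+2e^{2R}\varepsilon\|\sigma\|. \tag{6}$$

If $F(2)\ge0$, an entry with $x=0$ contributes at least $F(2)/(4m)$ to the expectation on the left.

### F.3 Proof of (ii)

We need a test function that is bounded on the negative half-line and grows quickly on the positive one.

**Lemma F.1 (Half-line test function).** *For $t\ge2$, let*

$$F_t(x)=\frac{e^{\pi t/2}}\pi\int_0^1\sin\big(t\operatorname{arccosh}(1/p)\big)e^{px}\,dp .$$

*Then $|F_t(x)|\le3t$ for $x\le0$. For $x\ge0$ and any $\omega>1$,*

$$0\le t\,(\Phi(tx)-1)\le F_t(x)\le t+\omega e^{t\arcsin(1/\omega)+\omega x}.$$

*Proof.* The function $H(p)=\exp(t\arcsin(1/p))$ is bounded and analytic off $[-1,1]$. It satisfies $|H(p)|\le1$ when $\operatorname{Re}p\le0$. Because the Taylor coefficients of $\arcsin$ are nonnegative, its expansion $H(p)=\sum_ja_jp^{-j}$ at infinity has $a_j\ge t^j/j!$. For the same reason, $|H(p)|\le e^{t\arcsin(1/|p|)}$ when $|p|>1$.

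On $(0,1)$ its boundary values are $H(p\mp i0)=e^{\pi t/2\pm it\operatorname{arccosh}(1/p)}$. Let $C_+$ and $C_-$ be the positively oriented boundaries of the right and left half-discs of radius $t$. Collapsing $C_+$ onto $[0,1]$, which is justified by the boundedness of $H$, gives

$$F_t(x)=\frac1{2\pi i}\oint_{C_+}H(p)e^{px}dp .$$

For $x\le0$, the integrand has modulus at most $1$ on the diameter and at most $e^{\pi/2}$ on the arc. Thus $|F_t(x)|\le(2+\pi e^{\pi/2})t/(2\pi)\le3t$.

For $x\ge0$, the same expression taken over $C_-$ has modulus at most $(2+\pi)t/(2\pi)\le t$. The two contours add up to a full circle. So $F_t(x)$ is within $t$ of

$$\frac1{2\pi i}\oint_{|p|=t}H(p)e^{px}dp=\sum_{j\ge0}\frac{a_{j+1}x^j}{j!}\ge t\,\Phi(tx).$$

Moving the circle to radius $\omega$ gives the upper bound. ∎

Use $F(x)=F_t(Rx)$ in (6). Its measure satisfies $\|\sigma\|\le e^{\pi t/2}$. We have $F\ge-3t$ everywhere and $F(2)\ge40mt$, so the left side of (6) is at least $7tw$. On the right,

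$$\mathbb E[yF(x)]\le\frac{9t}{4m}\le\frac92tw .$$

Hence $2e^{2R+\pi t/2}\varepsilon\ge\frac52tw\ge1/(2m)$, as claimed. ∎

### F.4 Proof of (iii)

Write $s=2j+1$ and $h=R/s\le1$. Set

$$\varphi(x)=\frac{e^{hx}-1}h,\qquad F(x)=\varphi(x)\,T_j\Big(1+\frac{\varphi(x)}{c-1}\Big)^2 .$$

Then $F$ is a linear combination of $e^{qx}$ with $q\in\{0,h,\dots,sh\}\subset[0,R]$. The $\ell_1$ norm of the coefficients is submultiplicative, and the Chebyshev recurrence gives $\|T_j(g)\|_1\le(2\|g\|_1+1)^j$ for any such combination $g$. Therefore

$$\|\sigma\|\le\frac2h\Big(3+\frac4{h(c-1)}\Big)^{2j}\le\Big(\frac{C_cs}R\Big)^s .$$

The function $\varphi(x)$ has the sign of $x$ and is at least $x$. Thus $F\le0$ on $(-\infty,0]$, and $F\ge-2(c-1)$ on $[-2(c-1),2]$. Moreover,

$$F(2)\ge2T_j\Big(\frac{c+1}{c-1}\Big)^2\ge\tfrac12e^{\kappa_c(s-1)}\ge8cm .$$

The translated keys lie in $[-2c,0]$. The left side of (6) is therefore at least $w(2c-2(c-1))=2w$, while $\mathbb E[yF(x)]\le0$. Hence $\varepsilon\ge we^{-2R}/\|\sigma\|$, which implies the claim. ∎

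### F.5 Proof of (iv)

Take $2m+1$ copies of $(e_1,e_1)$ and $2m-1$ copies of $(-e_1,0)$. Then $o(0)=\frac12+\frac1{4m}$. Let the cache have $m'\le m$ entries, with untranslated keys $x\in[-1,1]$.

The number $m'o(0)$ is at distance at least $m'/(4m)$ from the integers, and it is within $m'\varepsilon$ of $\sum_jy_j$. Hence $\mathbb E\min\{y,1-y\}\ge\frac1{4m}-\varepsilon$. With $D_+=\mathbb E[y(1-x)]$ and $D_-=\mathbb E[(1-y)(1+x)]$, it follows that

$$D_++D_-\ge\frac1{2m}-2\varepsilon .$$

On $[0,2]$ we have $e^{-u}\le1-u/3$ and $e^{u/3}\le1+u\le e^u$. Since $Z_\pm(0)\le1$, these inequalities give

$$e^{-1}Z_+(1)\le Z_+(0)e^{-D_+/3},\qquad eZ_-(1)\ge Z_-(0)e^{D_-/3}.$$

Between $q=0$ and $q=1$, the log-odds $\log(Z_+/Z_-)$ of the cache thus increase by at most $2-(D_++D_-)/3$. The true log-odds increase by exactly $2$. The true and cached outputs at these two queries lie in $[0.49,0.96]$, where $u\mapsto\log\frac u{1-u}$ is $27$-Lipschitz. So $D_++D_-\le162\varepsilon$, and $\varepsilon\ge1/(328m)$. ∎

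## G Proof of Thm. 3: Optimal size of a plain cache

For fixed $d$, we have $\log N\le d\log(s+1)$. Below, $\zeta\in(0,\frac14]$ is an arbitrary constant, which we finally let tend to zero in part (b).

**Radius one, and part (c).** Apply Lem. 1 with $s+1=\lceil2e^2R+L+3\rceil$. By (1), its error is at most $\varepsilon/2$. Choose nonnegative integers $n_i$ with sum $m$ and $|n_i-mw_i|\le1$, and use $n_i$ copies of pair $i$. Then

$$\|\hat o-o_w\|_\infty=\frac{\big\|\sum_i(n_i-mw_i)e^{\langle q,k_i\rangle}(v_i-o_w)\big\|_\infty}{\sum_in_ie^{\langle q,k_i\rangle}}\le\frac{re^{2R}}m .$$

Hence $\log m_c\le\log m_1\le L+2R+O(\log(R+L))$. Together with Thm. 2(iv), this gives $\log m_1\sim L$ in (b). Together with Thm. 2(i), it gives (c).

**Radius $1<c<\infty$.** Put $s_*=L/\log(L/R)$. As $L/R\to\infty$, we have $s_*/R\to\infty$ and $s_*\log(Cs_*/R)\sim L$ for every constant $C>0$.

Taking $s+1=\lceil(1+\zeta)s_*\rceil$ makes (2) at most $\varepsilon$ eventually. Thus $\log m_c\le(1+\zeta+o(1))\kappa_cs_*$.

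Conversely, let $s$ be the largest odd integer at most $(1-\zeta)s_*$. If $16cm_c\le e^{\kappa_c(s-1)}$, then Thm. 2(iii) gives

$$L\le2R+\log(4m_c)+s\log(C_cs/R)=(1-\zeta+o(1))L,$$

which is eventually false. So $\log m_c\ge(1-\zeta-o(1))\kappa_cs_*$.

**Unrestricted keys: upper bound.** Apply Lem. 5 and Thm. 1 with

$$t=\frac{2(L+3)}\pi,\qquad\omega=2+\sqrt{\frac t{2R}},\qquad s+1=\lceil e^2(\rho+2)R+L+3\rceil=O_\zeta(R+L).$$

By (1), the error is at most $14e^{-L-3}\le\varepsilon$. The size satisfies

$$\log m_\infty\le\frac{8R+\sqrt{2Rt}}{1-2\zeta}+t\arcsin\frac1\omega+O_\zeta(\log(R+L)).$$

With $\zeta=\frac14$, this is $O(R+\sqrt{RL})$. If $L/R\to\infty$, then $t\arcsin(1/\omega)\sim\sqrt{2Rt}$. Letting $\zeta\to0$ gives

$$\log m_\infty\le(2+o(1))\sqrt{2Rt}=(4+o(1))\sqrt{RL/\pi}.$$

**Unrestricted keys: lower bound.** Write $m=m_\infty$. By Thm. 2(i), $\log m\ge R\ge1$. For a sufficiently large absolute constant $C$, the choice $t=C\log^2m/R$ is admissible in Thm. 2(ii). Every admissible $t$ satisfies

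$$L\le\frac{\pi t}2+2R+\log(4m). \tag{7}$$

Hence $L=O(\log^2m/R)$, which completes (a).

Now let $L/R\to\infty$. By (a), $\log m\asymp\sqrt{RL}$, so the last two terms of (7) are $o(L)$. Since $\log\Phi(u)\sim2\sqrt u$, the choice $t=(1+\zeta)\log^2m/(8R)$ is eventually admissible. Then (7) gives

$$(1-o(1))L\le\frac{(1+\zeta)\pi\log^2m}{16R},$$

which completes (b). ∎

## H Proof of Prop. 1: Large values

Keep the notation of App. F, with $\max x=0$ and now $|y|\le M$. Put $t=2L/\pi$ and $\Lambda=2\sqrt{2Rt}=4\sqrt{RL/\pi}$. Both $R$ and $\log t$ are $o(\Lambda)$.

Use the needle context with $1/w=\lceil e^{3\Lambda/4}\rceil$. Eventually $we^{2R}<1$, so $o(q)=\sum_{i\ge1}(-1)^{i-1}w^ie^{2iq}$ uniformly on $[0,R]$. On that interval $|Z_+-oZ|\le e^{-L}$. Integrate against the measure defining $F(x)=F_t(Rx)$, whose total variation is at most $e^L$. By Lem. F.1,

$$\Big|\sum_{i\ge1}(-1)^{i-1}w^i\,\mathbb EF(x+2i)\Big|\le3tM+1 .$$

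The first term is at least $w(F(2)/m-3t)\ge e^{\Lambda/4-o(\Lambda)}/m-3t$.

For the other terms, apply Lem. F.1 with $\omega=\sqrt{t/(2R)}\to\infty$. It gives $|F(x+2i)|\le e^{(1+i)\Lambda/2+o(\Lambda)}$, uniformly in $i\ge1$ and $x\le0$. The terms with $i\ge2$ therefore contribute at most

$$e^{o(\Lambda)}\sum_{i\ge2}e^{\Lambda/2-i\Lambda/4}=e^{o(\Lambda)}.$$

Thus $e^{\Lambda/4-o(\Lambda)}\le mM$, which is the claim. ∎
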